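# A SHORT EXISTENCE PROOF AND COUNTEREXAMPLES TO UNIQUENESS FOR NON-HOMOGENEOUS MULTI-LINEAR EQUATIONS WITH $\mathcal M$-TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Deng, Ding and Guo states that a non-homogeneous $\mathcal M$-tensor equation with a nonsingular leading tensor and a positive right-hand side has exactly one positive solution. This theorem cannot be proved at full strength, because its uniqueness assertion is false. We give counterexamples for every order $m\ge3$ and every dimension $n\ge2$. The existence assertion is true, and we prove it by a single minimization, requiring only that the lower-order coefficients be $\mathcal Z$-tensors. A short argument restores uniqueness under an additional sign condition, which holds for the discretized Poisson equation that motivated the theorem. Finally, we show that uniqueness holds for all positive right-hand sides if and only if the Jacobian is a possibly singular M-matrix at every positive point with positive image.

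**Key words:** *non-homogeneous multi-linear systems, $\mathcal M$-tensors, least solution, existence and uniqueness, counterexample*

**Mathematics Subject Classification:** *15A69, 15B48, 65H10*

## 1 Introduction

Multi-linear equations arise in the discretization of differential equations, in complementarity problems and in population models. Let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$. For $\mathcal A\in\mathbb R^{[m,n]}$ and $\mathbf x\in\mathbb R^n$, put

$$(\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n\mathcal A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad (\mathbf x^{[m-1]})_i=x_i^{m-1}.$$

Inequalities, including strict ones, are understood entrywise. We write $\mathbf 1$ for the all-ones vector and $\mathcal I$ for the identity tensor.

A *$\mathcal Z$-tensor* is a tensor with no positive off-diagonal entry. It can be written as $s\mathcal I-\mathcal B$ with $\mathcal B\ge0$. It is an *$\mathcal M$-tensor* if this can be done with $s\ge\rho(\mathcal B)$, and a *nonsingular $\mathcal M$-tensor* if it can be done with $s>\rho(\mathcal B)$. Here $\rho(\mathcal B)$ is the largest $|\lambda|$ such that $\mathcal B\xi^{m-1}=\lambda\xi^{[m-1]}$ for some $\xi\ne\mathbf 0$. We need one standard fact [5, 13]. For completeness we include its proof, by the usual Perron–Frobenius argument (cf. [2]).

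**Proposition 1.1.** *A $\mathcal Z$-tensor $\mathcal A\in\mathbb R^{[m,n]}$ is a nonsingular $\mathcal M$-tensor if and only if $\mathcal A\mathbf z^{m-1}>\mathbf 0$ for some $\mathbf z>\mathbf 0$.*

*Proof.* Write $d=m-1$ and $\mathcal A=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$. Suppose that $s>\rho(\mathcal B)$, and let $\varepsilon>0$. On the standard simplex, send $\mathbf z^{[d]}$, where $\mathbf z\ge\mathbf 0$, to the normalization of $\mathcal B\mathbf z^d+\varepsilon\mathbf 1$. Brouwer's theorem gives a point with $\mathcal B\mathbf z^d+\varepsilon\mathbf 1=\lambda\mathbf z^{[d]}$, which forces $\mathbf z>\mathbf 0$. As $\varepsilon\to0$, the pairs $(\lambda,\mathbf z)$ stay bounded and their limit points are eigenpairs of $\mathcal B$. Thus $\lambda<s$ for small $\varepsilon$, and $\mathcal A\mathbf z^d=(s-\lambda)\mathbf z^{[d]}+\varepsilon\mathbf 1>\mathbf 0$.

Conversely, given such a $\mathbf z$ and an eigenpair $(\lambda,\xi)$ of $\mathcal B$, scale $\xi$ so that $|\xi|\le\mathbf z$ with equality at some index $i$. Then $|\lambda|z_i^d\le(\mathcal B\mathbf z^d)_i<sz_i^d$. □

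In 2016, Ding and Wei [6] proved that $\mathcal A\mathbf x^{m-1}=\mathbf b$ has a unique positive solution when $\mathcal A$ is a nonsingular $\mathcal M$-tensor and $\mathbf b>\mathbf 0$. Luo, Qi and Xiu [11] studied homogeneous $\mathcal Z$-tensor equations by minimizing the sum of the coordinates. Their approach rests on least-element theory, which Tamir [12] developed for nonlinear Z-functions in 1974. Later, C.-H. Guo [8] obtained the least solution of the homogeneous equation by a short monotone iteration.

Our subject is the non-homogeneous equation

$$F(\mathbf x):=\mathcal A_m\mathbf x^{m-1}+\mathcal A_{m-1}\mathbf x^{m-2}+\cdots+\mathcal A_2\mathbf x=\mathbf b,\qquad\mathcal A_k\in\mathbb R^{[k,n]}.\tag{1.1}$$

In 2022, Deng, Ding and Guo [4, Theorem 2.6] stated that (1.1) has a unique positive solution whenever $\mathbf b>\mathbf 0$, every $\mathcal A_k$ is an $\mathcal M$-tensor, and $\mathcal A_m$ is nonsingular. In 2024, Cui et al. [3, Theorem 1] stated a related uniqueness result for tensors that share a vector $\mathbf v>\mathbf 0$ with $\mathcal A_k\mathbf v^{k-1}>\mathbf 0$.

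**The theorem of [4] is false as stated.** The system

$$\begin{pmatrix}x_1^2-8x_2^2\\ x_2^2\end{pmatrix}+\begin{pmatrix}8&0\\-3&3\end{pmatrix}\begin{pmatrix}x_1\\x_2\end{pmatrix}=\begin{pmatrix}1\\1\end{pmatrix}\tag{1.2}$$

is solved by both $(1,1)^\top$ and $(3,2)^\top$. Its coefficients are nonsingular $\mathcal M$-tensors by Proposition 1.1, with $\mathbf z=(3,1)^\top$ for $\mathcal A_3$ and $\mathbf z=(1,2)^\top$ for $\mathcal A_2$.

We therefore prove the existence assertion in full, and the uniqueness assertion under additional conditions. Our standing hypothesis is weaker than that of [4]:

**(H)** $\mathcal A_2,\dots,\mathcal A_{m-1}$ are $\mathcal Z$-tensors, and $\mathcal A_m$ is a nonsingular $\mathcal M$-tensor.

The existence proofs in [3, 4] split the tensors, invert a polynomial map and invoke a fixed-point theorem for ordered Banach spaces. Ours needs only Proposition 1.1, which is also used in [4], and the existence of a minimum on a compact set. It is a direct form of the least-element argument of [11, 12], and that idea is not new here. Likewise, our short uniqueness proof uses the ratio comparison of [4, 6]. What we add is a hypothesis that makes this comparison valid, together with the counterexamples and an exact criterion.

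Section 2 contains the short proofs of existence and of conditional uniqueness. Section 3 gives the counterexamples and locates the error in [4]. Section 4, on which the earlier sections do not depend, characterizes the coefficients for which uniqueness holds for all $\mathbf b>\mathbf 0$. Section 5 concludes.

## 2 Existence and Conditional Uniqueness of Positive Solutions

The sign pattern of the tensors enters through one observation.

**Lemma 2.1.** *Assume* (H). *If $\mathbf 0\le\mathbf x\le\mathbf y$ and $x_i=y_i$, then $F_i(\mathbf x)\ge F_i(\mathbf y)$.*

*Proof.* $F_i$ is a polynomial in $x_i$ alone minus a polynomial with nonnegative coefficients. □

**Theorem 2.2.** *Assume* (H) *and let $\mathbf b>\mathbf 0$. Then* (1.1) *has a positive solution $\mathbf u$. Moreover, $\mathbf u$ can be chosen as the least element of*

$$S=\{\mathbf x\ge\mathbf 0:\ F(\mathbf x)\ge\mathbf b\}.$$

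*Proof.* Take $\mathbf z>\mathbf 0$ with $\mathcal A_m\mathbf z^{m-1}>\mathbf 0$. Since

$$F(t\mathbf z)=t^{m-1}\mathcal A_m\mathbf z^{m-1}+O(t^{m-2})\qquad(t\to\infty),\tag{2.1}$$

the closed set $S$ is nonempty. The function $x_1+\cdots+x_n$ has compact sublevel sets in $S$, so it has a minimizer $\mathbf u\in S$.

If $u_i=0$, Lemma 2.1 gives $F_i(\mathbf u)\le F_i(\mathbf 0)=0<b_i$. Hence $\mathbf u>\mathbf 0$. If $F_i(\mathbf u)>b_i$, decrease $u_i$ slightly. The $i$th inequality defining $S$ survives by continuity, and the others survive by Lemma 2.1. This contradicts minimality, so $F(\mathbf u)=\mathbf b$.

For the last assertion, let $\mathbf x\in S$. By Lemma 2.1, the entrywise minimum of $\mathbf u$ and $\mathbf x$ lies in $S$. By minimality it equals $\mathbf u$. □

We call $\mathbf u$ the *least solution*. The next condition for uniqueness has to be checked at only one solution.

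**Theorem 2.3.** *Assume* (H) *and let $\mathbf b>\mathbf 0$. Suppose that a positive solution $\mathbf x$ of* (1.1) *satisfies*

$$T_j:=\sum_{k=j}^m\mathcal A_k\mathbf x^{k-1}\ge\mathbf 0,\qquad j=3,\dots,m.\tag{2.2}$$

*Then $\mathbf x$ is the only positive solution.*

*Proof.* For $t>0$, every entry of

$$F(t\mathbf x)-\mathbf b=\sum_{k=2}^m(t^{k-1}-1)\mathcal A_k\mathbf x^{k-1}=(t-1)\Big(\mathbf b+\sum_{j=3}^mt^{j-2}T_j\Big)$$

has the sign of $t-1$. Let $\mathbf y$ be any positive solution, and let $t=\max_jy_j/x_j$ be attained at $i$. Lemma 2.1 gives $F_i(t\mathbf x)\le F_i(\mathbf y)=b_i$, so $t\le1$. In the same way, $\min_jy_j/x_j\ge1$. Thus $\mathbf y=\mathbf x$. □

**Corollary 2.4.** *Assume* (H) *and let $\mathbf b>\mathbf 0$. Equation* (1.1) *has exactly one positive solution in each of the following cases.*

① *The equation is homogeneous, that is, $\mathcal A_k=0$ for $k<m$. This includes $m=2$.*

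② *$n=1$ and every $\mathcal A_k$ is an $\mathcal M$-tensor.*

③ *$(\mathcal A_k\mathbf x^{k-1})_i=x_i^{k-2}(\mathcal A_2\mathbf x)_i$ for all $k$, $i$ and $\mathbf x$.*

④ *$\mathbf b=\tau\mathbf c$, where $\mathbf c>\mathbf 0$ and $\tau$ is sufficiently large, depending on $\mathbf c$ and the tensors.*

*Proof.* We check (2.2) at the least solution $\mathbf u$. In case ①, $T_j=\mathbf b$. In case ②, each $\mathcal A_k$ is a nonnegative number. In case ③, the identity $b_i=(1+u_i+\cdots+u_i^{m-2})(\mathcal A_2\mathbf u)_i$ gives $\mathcal A_2\mathbf u>\mathbf 0$, so every $\mathcal A_k\mathbf u^{k-1}$ is positive.

In case ④, choose $C>0$ with $C^{m-1}\mathcal A_m\mathbf z^{m-1}>\mathbf c$. By (2.1), $C\tau^{1/(m-1)}\mathbf z\in S$ for large $\tau$. Hence $\mathbf u=O(\tau^{1/(m-1)})$, and

$$T_j=\tau\mathbf c-\sum_{k<j}\mathcal A_k\mathbf u^{k-1}=\tau\mathbf c+O\big(\tau^{(m-2)/(m-1)}\big)>\mathbf 0$$

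for large $\tau$. □

**Note 2.5.** Case ① is the theorem of Ding and Wei. Case ③ covers the discretized nonlinear Poisson equation in [4, (1.3)–(1.4)]. There $(\mathcal A_2\mathbf x)_i$ equals $2x_i-x_{i-1}-x_{i+1}$ for $1<i<n$, and equals $x_i$ for $i=1,n$. Hypothesis (H) follows from Proposition 1.1 with $z_i=\sqrt i$. The conclusion of [4] is therefore correct for that application.

## 3 Counterexamples to Uniqueness

By Corollary 2.4, Theorem 2.6 of [4] is true when $m=2$ or $n=1$. It fails for every other pair $(m,n)$.

**Theorem 3.1.** *For all $m\ge3$ and $n\ge2$, there are nonsingular $\mathcal M$-tensors $\mathcal A_2,\dots,\mathcal A_m$ and a vector $\mathbf b>\mathbf 0$ such that* (1.1) *has at least two positive solutions.*

*Proof.* Put $p(t)=t^2+\cdots+t^{m-1}$ and

$$\alpha=\frac{p(3)-p(1)}{2^{m-1}-3}>0,\qquad\beta=p(2)-p(1)>0.$$

Obtain $\mathcal A_m$ from $\mathcal I$ by setting the entry with index $(1,2,\dots,2)$ equal to $-\alpha$. Let $\mathcal A_k=\mathcal I$ for $2<k<m$, and let

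$$\mathcal A_2=\begin{pmatrix}\alpha&0\\-\beta&\beta\end{pmatrix}\oplus I_{n-2}.$$

These are nonsingular $\mathcal M$-tensors by Proposition 1.1: take $\mathbf z=(1+\alpha,1,\dots,1)^\top$ for $\mathcal A_m$, $\mathbf z=(1,2,1,\dots,1)^\top$ for $\mathcal A_2$, and $\mathbf z=\mathbf 1$ for the rest. We have

$$F_1=p(x_1)+\alpha(x_1-x_2^{m-1}),\qquad F_2=p(x_2)+\beta(x_2-x_1),\qquad F_i=p(x_i)+x_i\quad(i\ge3).$$

By the choice of $\alpha$ and $\beta$, both $F_1$ and $F_2$ equal $p(1)$ at $\mathbf 1$ and at $(3,2,1,\dots,1)^\top$. So both vectors solve (1.1) with $\mathbf b=F(\mathbf 1)>\mathbf 0$. □

For $m=3$ and $n=2$, this construction gives (1.2).

**Note 3.2.** The proof in [4] takes two positive solutions $\mathbf x_*,\mathbf y_*$ with $\gamma=\min_i(\mathbf y_*)_i/(\mathbf x_*)_i<1$, and asserts that $F(\gamma\mathbf x_*)<\mathbf b$. This step fails because the individual terms $\mathcal A_k\mathbf x_*^{k-1}$ can have negative entries. In (1.2), take $\mathbf x_*=(3,2)^\top$ and $\mathbf y_*=(1,1)^\top$. Then $\gamma=1/3$ and $F_1(\gamma\mathbf x_*)=49/9>b_1$.

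Requiring a single vector $\mathbf z$ to work for all the tensors does not restore uniqueness.

**Example 3.3.** Let $m=4$, $n=2$ and

$$\mathcal A_4\mathbf x^3=(x_1^3-7x_1^2x_2,\ x_2^3)^\top,\qquad\mathcal A_3=\mathcal I,\qquad\mathcal A_2=\operatorname{diag}(11,4),\qquad\mathbf b=(6,6)^\top.$$

The leading tensor has the same pattern as the one in [8, Example 1]. The vector $\mathbf v=(8,1)^\top$ satisfies $\mathcal A_k\mathbf v^{k-1}>\mathbf 0$ for $k=2,3,4$. The second equation is $x_2^3+x_2^2+4x_2=6$, whose only positive root is $x_2=1$. The first then becomes

$$(x_1-1)(x_1-2)(x_1-3)=0.$$

There are thus exactly three positive solutions. After division by $6$, this example also contradicts the uniqueness assertion in Theorem 1 of the preprint [3].

## 4 Uniqueness Analysis

Condition (2.2) is a sufficient condition. We now give an exact criterion in terms of the Jacobian $F'(\mathbf x)$, which under (H) is a Z-matrix for $\mathbf x\ge\mathbf 0$. We use the following classical facts, taken from [1, Chapters 2 and 6] and [10]. M-matrices may be singular, and $1\times1$ matrices count as irreducible.

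- **(M1)** A Z-matrix that is not an M-matrix has a negative eigenvalue with a nonnegative eigenvector. If $J$ is an M-matrix, so are its principal submatrices, and $\det(J+\varepsilon I)>0$ for all $\varepsilon>0$.
- **(M2)** An irreducible singular M-matrix has a positive null vector, and its proper principal submatrices are nonsingular.
- **(D)** Let $W\subset\mathbb R^n$ be bounded and open, and let $G$ be a smooth map with no zero on $\partial W$. The Brouwer degree $\deg(G,W)$ at $\mathbf 0$ is invariant under homotopies with no zeros on $\partial W$. It is additive over disjoint open subsets that together contain all zeros in $W$. If $G'$ is nonsingular at these zeros, the degree is the sum of the signs of $\det G'$ over them.

Two ideas below are borrowed. Using analyticity to exclude an ordered arc of solutions is familiar from monotone dynamics (cf. [9]). The perturbation in the degree count comes from the theory of weakly univalent maps (cf. [7]).

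**Lemma 4.1.** *Assume* (H), *let $\mathbf b>\mathbf 0$, and let $\mathbf u$ be the least solution of* (1.1). *Then $J=F'(\mathbf u)$ is an M-matrix, and $\mathbf u$ is an isolated solution.*

*Proof.* Theorem 2.2 and Lemma 2.1 give the implication

$$\mathbf 0\le\mathbf x\le\mathbf u,\ \ \mathbf x\ne\mathbf u\quad\Longrightarrow\quad F_i(\mathbf x)<b_i\ \text{ for some } i \text{ with } x_i<u_i.\tag{4.1}$$

If $J$ is not an M-matrix, (M1) gives $J\mathbf w=\mu\mathbf w$ with $\mu<0$, $\mathbf w\ge\mathbf 0$ and $\mathbf w\neq\mathbf 0$. For small $t>0$,

$$F_i(\mathbf u-t\mathbf w)=b_i-t\mu w_i+O(t^2)>b_i\qquad\text{whenever } w_i>0.$$

This contradicts (4.1), so $J$ is an M-matrix.

For $i\ne j$, the polynomial $\partial F_i/\partial x_j$ has nonpositive coefficients. Since $\mathbf u>\mathbf 0$, the equality $J_{ij}=0$ means that $F_i$ does not involve $x_j$. The block triangular form of $J$ therefore partitions the indices into sets $K_1,\dots,K_r$ with two properties: each diagonal block is irreducible, and the equations indexed by $K_q$ involve only the variables indexed by $K_1\cup\dots\cup K_q$.

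It suffices to show, for each block $K$, that $\mathbf u_K$ is an isolated solution of the equations indexed by $K$ when the other variables are fixed at their values in $\mathbf u$. Indeed, a solution of (1.1) close to $\mathbf u$ then agrees with $\mathbf u$ on $K_1$, hence on $K_2$, and so on.

If $J_{KK}$ is nonsingular, the inverse function theorem applies. Otherwise, fix $l\in K$. By (M2), $J_{KK}$ has a positive null vector $\mathbf w$ with $w_l=1$, and the principal submatrix indexed by $K\setminus\{l\}$ is nonsingular. By the analytic implicit function theorem, the nearby solutions of the equations indexed by $K\setminus\{l\}$ form an analytic curve $\mathbf x(t)$, constant outside $K$, with

$$\mathbf x(0)=\mathbf u,\qquad x_l(t)=u_l+t,\qquad\mathbf x_K'(0)=\mathbf w.$$

(If $K=\{l\}$, this curve is a coordinate line.) For small $t<0$ we have $\mathbf 0<\mathbf x_K(t)<\mathbf u_K$, so (4.1) forces $F_l(\mathbf x(t))<b_l$. The analytic function $F_l(\mathbf x(t))-b_l$ is therefore not identically zero near $t=0$, and its zero there is isolated. □

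**Theorem 4.2.** *Under* (H), *the following statements are equivalent.*

① *Equation* (1.1) *has exactly one positive solution for every $\mathbf b>\mathbf 0$.*

② *$F'(\mathbf x)$ is a possibly singular M-matrix whenever $\mathbf x>\mathbf 0$ and $F(\mathbf x)>\mathbf 0$.*

*Proof.* If ① holds, every such $\mathbf x$ is the least solution for $\mathbf b=F(\mathbf x)$. Lemma 4.1 then gives ②.

Assume ②, and suppose that for some $\mathbf b>\mathbf 0$ there is a positive solution $\mathbf v$ other than the least solution $\mathbf u$. By (2.1), there is $\mathbf c>\mathbf v$ with $F(\mathbf c)>\mathbf b$. The open box $Q=\{\mathbf x:\mathbf 0<\mathbf x<\mathbf c\}$ contains $\mathbf u$ and $\mathbf v$. By Lemma 2.1, $F_i-b_i$ is negative on the face $x_i=0$ and positive on the face $x_i=c_i$. The same is true of $x_i-u_i$, so the linear homotopy to $\mathbf x-\mathbf u$ gives

$$\deg(F-\mathbf b,Q)=1.$$

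Now let $W\subset Q$ be an open set containing a solution $\mathbf y$, with no solution on $\partial W$. For small $\varepsilon>0$, the map

$$G(\mathbf x)=F(\mathbf x)-\mathbf b+\varepsilon(\mathbf x-\mathbf y)$$

has the same degree on $W$ as $F-\mathbf b$. Since $W$ is bounded and $\varepsilon$ is small, every zero $\mathbf x\in W$ of $G$ satisfies $F(\mathbf x)=\mathbf b-\varepsilon(\mathbf x-\mathbf y)>\mathbf 0$. By ② and (M1), $\det G'(\mathbf x)>0$ at each such zero. As $G(\mathbf y)=\mathbf 0$, we obtain $\deg(F-\mathbf b,W)\ge1$.

By Lemma 4.1, there is an open ball $U$ around $\mathbf u$ whose closure lies in $Q$ and contains no other solution. Apply the last inequality to $W=U$ and to $W=Q\setminus\overline U$, which contains $\mathbf v$. Additivity gives $\deg(F-\mathbf b,Q)\ge2$, a contradiction. □

## 5 Conclusions

The existence part of [4, Theorem 2.6] follows from one minimization and remains true when the lower-order coefficients are only $\mathcal Z$-tensors. The uniqueness part is true for $m=2$ or $n=1$, and has counterexamples in every other order and dimension. Under (H) and for $\mathbf b>\mathbf 0$, uniqueness is recovered when one positive solution satisfies (2.2), as happens for the Poisson example of [4]. Theorem 4.2 determines exactly which coefficients satisfying (H) give uniqueness for every positive right-hand side. We have not examined the local convergence analysis or the numerical experiments of [4].

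## References

[1] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[2] K.C. Chang, K. Pearson and T. Zhang, Perron–Frobenius theorem for nonnegative tensors, *Commun. Math. Sci.* 6 (2008) 507–520.

[3] S. Cui, Q. Zhao, G. Zhang, H. Jardón-Kojakhmetov and M. Cao, On the analysis of a higher-order Lotka–Volterra model: an application of $\mathcal S$-tensors and the polynomial complementarity problem, preprint, arXiv:2405.18333, 2024.

[4] M.-Y. Deng, W. Ding and X.-P. Guo, Modified splitting methods for solving non-homogenous multi-linear equations with $\mathcal M$-tensors, *Pac. J. Optim.* 18 (2022) 91–117.

[5] W. Ding, L. Qi and Y. Wei, $\mathcal M$-tensors and nonsingular $\mathcal M$-tensors, *Linear Algebra Appl.* 439 (2013) 3264–3278.

[6] W. Ding and Y. Wei, Solving multi-linear systems with $\mathcal M$-tensors, *J. Sci. Comput.* 68 (2016) 689–715.

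[7] M.S. Gowda and R. Sznajder, Weak univalence and connectedness of inverse images of continuous functions, *Math. Oper. Res.* 24 (1999) 255–261.

[8] C.-H. Guo, Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector, preprint, arXiv:2210.15171, 2022.

[9] J.-F. Jiang, On the analytic order-preserving discrete-time dynamical systems in $\mathbb R^n$ with every fixed point stable, *J. London Math. Soc.* 53 (1996) 317–324.

[10] N.G. Lloyd, *Degree Theory*, Cambridge University Press, Cambridge, 1978.

[11] Z. Luo, L. Qi and N. Xiu, The sparsest solutions to Z-tensor complementarity problems, *Optim. Lett.* 11 (2017) 471–482.

[12] A. Tamir, Minimality and complementarity properties associated with Z-functions and M-functions, *Math. Programming* 7 (1974) 17–31.

[13] L. Zhang, L. Qi and G. Zhou, $\mathcal M$-tensors and some applications, *SIAM J. Matrix Anal. Appl.* 35 (2014) 437–452.
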